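\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}

\begin{document}
\title{Random Backpropagation in Linear Networks:\\ A Short Proof of the Partial Convergence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random backpropagation (RBP) trains a neural network by sending errors to the hidden layers through fixed random matrices. The Partial Convergence Theorem of Baldi, Sadowski, and Lu states that, in a linear network with one hidden layer, the error seen through the feedback matrix is square integrable and tends to zero from any initial weights. We first show that, in suitable variables, the Euclidean distance to one explicit point never increases. This one-line computation replaces the conservation law, the a priori estimate, and the matrix inequalities of the original proof. It also applies to singular input covariances and to finite learning rates. We then give a short proof of the companion theorem on the convergence of the individual weights when each layer has two units. The algebraic set that was known to be discrete in this case has at most six points.
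\end{abstract}

\section{Introduction}

Backpropagation needs a backward pathway whose weights mirror the forward weights, which is hard to arrange in a physical neural system. Lillicrap et al.\ \cite{lillicrap} found that fixed random backward weights often suffice. The resulting algorithm is called random backpropagation (RBP), or feedback alignment. For linear networks with one hidden layer they found a conserved matrix, and they proved that the error tends to zero when this matrix vanishes, the inputs are white, and the feedback matrix has full column rank.

Baldi, Sadowski, and Lu \cite{bsl} treated arbitrary initial weights, layer sizes, and feedback matrices, with any invertible input covariance. Their main result is the Partial Convergence Theorem \cite[Theorem 8]{bsl}, which rests on a separate theorem on existence and boundedness \cite[Theorem 7]{bsl}. They went on to prove convergence of the individual weights in a network with two units per layer \cite[Theorems 9 and 10]{bsl}. Later work has addressed dynamics that split into scalar systems \cite{girotti}, very wide networks \cite{song}, conservation laws in non-linear networks \cite{robertson}, and a variant of RBP whose top layer is kept optimal \cite{garg}. We know of no proof of the Partial Convergence Theorem other than the original one.

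Our aim is to give short, self-contained proofs of these four theorems. After fixing the notation, we obtain the first two together by differentiating a sum of two squares (Section 3.1). We then turn to the individual weights (Sections 3.2 and 3.3).

\section{Setting and Notations}

We write ${\cal A}[N_0,N_1,N_2]$ for a linear network with $N_0$ inputs, $N_1$ hidden units, and $N_2$ outputs. An input $I$ with target $T$ produces the output $PI$, where $P=A_2A_1$. Errors reach the hidden layer through a fixed $N_1\times N_2$ matrix $C$, on which we make no assumption. All matrices are real and $\Id$ is the identity. We use the inner product $\langle X,Y\rangle=\Tr(XY^\top)$, its norm $\|X\|$, and the rule $\langle X,YZ^\top\rangle=\langle XZ,Y\rangle$.

Let $\Sigma=\Sigma_{II}=E(II^\top)$ and $\Sigma_{TI}=E(TI^\top)$. Fix a least squares solution $P_*$, that is, a matrix with $P_*\Sigma=\Sigma_{TI}$. When $\Sigma$ is invertible, $P_*=\Sigma_{TI}\Sigma^{-1}$. In general $P_*$ exists because $\Sigma v=0$ forces $I^\top v=0$ almost surely, and hence $\Sigma_{TI}v=0$.

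\section{Mathematical Analysis}

\subsection{Partial Convergence: ${\cal A}[N_0,N_1,N_2]$}

{\bf Derivation of the System:} The RBP updates are $\Delta A_1=\eta C(T-PI)I^\top$ and $\Delta A_2=\eta(T-PI)(A_1I)^\top$. Averaging over the data and passing to continuous time gives the system studied in \cite{bsl}:
\be
\begin{cases}
\dot A_1=C(\Sigma_{TI}-P\Sigma)\\
\dot A_2=(\Sigma_{TI}-P\Sigma)A_1^\top .
\end{cases}
\label{eq:rbp}
\ee
We view the top layer, the target map, and the error through the feedback matrix, by setting:
\[
A=A_1,\qquad W=CA_2,\qquad M=CP_*,\qquad R=(M-WA)\Sigma^{1/2}.
\]
Equation \ref{eq:rbp} then gives:
\be
\dot A=(M-WA)\Sigma,\qquad \dot W=\dot AA^\top .
\label{eq:reduced}
\ee
This system has the obvious fixed point $(A,W)=(M,\Id)$. The squared distance to it is:
\be
D=\|A-M\|^2+\|W-\Id\|^2 .
\label{eq:D}
\ee

\head{Theorem 1:} [Partial Convergence Theorem] For any initial weights, the solution of Equation \ref{eq:rbp} exists for all $t\geq0$, and $A_1$ and $CA_2$ are uniformly bounded. Moreover $R\to0$ and $\int_0^\infty\|R\|^2dt\leq D(0)/2$. In particular, if $\Sigma$ is invertible with smallest eigenvalue $\lambda$, then $CA_2A_1\to C\Sigma_{TI}\Sigma^{-1}$ and:
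\be
\int_0^\infty\|CA_2A_1-C\Sigma_{TI}\Sigma^{-1}\|^2\,dt\leq\frac{D(0)}{2\lambda}.
\ee

\head{Proof:} By Equation \ref{eq:reduced}, as long as the solution exists:
\be
\tfrac12\dot D=\langle A-M,\dot A\rangle+\langle (W-\Id)A,\dot A\rangle
=\langle WA-M,\dot A\rangle=-\|R\|^2 .
\label{eq:key}
\ee
Hence $D(t)+2\int_0^t\|R\|^2ds=D(0)$, which bounds $A$, $W$, and the integral at once.

Since $A$ is bounded, $\dot A_2=\Sigma_{TI}A^\top-A_2(A\Sigma A^\top)$ is a linear equation for $A_2$ with bounded coefficients. So $A_2$ cannot blow up in finite time, and the solution exists for all $t\geq 0$.

Next, $\dot R=-(\dot AA^\top A+W\dot A)\Sigma^{1/2}$ and $\dot A=R\Sigma^{1/2}$, so $\|\dot R\|\leq c\|R\|$ for a constant $c$. The derivative of $\|R\|^2$ is therefore dominated by the integrable function $2c\|R\|^2$. Thus $\|R\|^2$ has a limit, and the limit is zero because $\|R\|^2$ is integrable. The last statement follows from $\lambda\|M-WA\|^2\leq\|R\|^2$. \hfill$\square$

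\medskip
Theorem 1 contains Theorems 7 and 8 of \cite{bsl}. If $\Sigma$ is invertible and $C$ has full column rank, multiplying by a left inverse of $C$ shows that $P\to P_*$. The point $(M,\Id)$ serves only as a reference. The trajectory need not converge to it, and when $C$ has rank less than $N_1$ no choice of weights realizes it.

The remainder of this subsection consists of comments that the proof does not use.

\head{Relation to Earlier Proofs:} Consider the symmetric matrices:
\be
K=W+W^\top-AA^\top,\qquad L=AM^\top+MA^\top-WW^\top .
\label{eq:KL}
\ee
The proof in \cite{bsl} proceeds by: (1) showing, as in \cite{lillicrap}, that $K$ is conserved; (2) proving a quartic trace inequality, which needs $\Sigma$ to be invertible; (3) combining these into a non-linear differential inequality that bounds $\|A\|$; and (4) showing that $-L$ decreases in the semidefinite order. The first three steps are needed to bound $-L$ from below.

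The two arguments are related by $D=-\Tr L-\Tr K+\|M\|^2+N_1$. Thus the underlying dissipation is the one discovered in \cite{bsl}. What is new is that the conserved term completes both squares. The resulting function controls $A$ and $W$ by itself and can be differentiated directly, so steps (1)--(3) disappear and step (4) becomes Equation \ref{eq:key}. Passing from a decreasing parameter distance to a square integrable, and then vanishing, error is a standard pattern in adaptive control \cite{narendra}.

\head{Growth of the Top Layer:} The proof in \cite{bsl} also yields $\|A_2\|=O(t)$. In fact $\|A_2\|=O(\sqrt t)$, since with $X=P\Sigma^{1/2}$ and $Y=P_*\Sigma^{1/2}$ we have:
\[
\tfrac{d}{dt}\|A_2\|^2=2\langle Y-X,X\rangle\leq\tfrac12\|Y\|^2 .
\]

\head{Finite Learning Rates:} In discrete time $K$ is no longer conserved, but the computation in Equation \ref{eq:key} still applies. One batch step with rate $\eta>0$ adds $\eta R\Sigma^{1/2}$ to $A$ and $\eta R\Sigma^{1/2}A^\top$ to $W$. If $\Lambda$ is the largest eigenvalue of $\Sigma$, expanding the two squares at step $k$ gives:
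\[
D_{k+1}\leq D_k-2\eta\|R_k\|^2+\eta^2\Lambda\bigl(1+(\|M\|+\sqrt{D_k})^2\bigr)\|R_k\|^2 .
\]
Suppose that $\eta\Lambda\bigl(1+(\|M\|+\sqrt{D_0})^2\bigr)\leq1$. By induction, $D_{k+1}\leq D_k-\eta\|R_k\|^2$ for all $k$. So $A$ and $W$ stay bounded, $\eta\sum_k\|R_k\|^2\leq D_0$, and $R_k\to0$.

\subsection{From Partial Convergence to Convergence}

Assume from now on that $\Sigma$ is invertible. For fixed matrices $K$ and $L$, let ${\cal F}(K,L)$ be the set of pairs $(A,W)$ that satisfy $WA=M$ and Equation \ref{eq:KL}. The next statement is Theorem 9 of \cite{bsl}, and we follow the argument given there.\footnote{In the arXiv version of \cite{bsl}, the third equation of Theorem 9 is printed with different signs and without $\Sigma_{II}^{-1}$. We use the form that its proof provides and that Theorem 10 of that paper uses.}

\head{Theorem 2:} Along any solution, $K$ is constant and $L$ has a limit $L_\infty$. If ${\cal F}(K,L_\infty)$ is discrete, then $A_1$ and $CA_2$ converge.

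\head{Proof:} Equation \ref{eq:reduced} gives $\dot K=0$ and:
\[
\dot L=\dot A(M-WA)^\top+(M-WA)\dot A^\top=2RR^\top ,
\]
which is integrable by Theorem 1. Since also $WA\to M$, every limit point of $(A,W)$ lies in ${\cal F}(K,L_\infty)$. The limit points of a bounded trajectory form a non-empty connected set. Inside a discrete set this is a single point, so the trajectory converges. \hfill$\square$

\subsection{Two Units per Layer: ${\cal A}[2,2,2]$}

{\bf Derivation of the System:} As in \cite{bsl}, take $\Sigma=\Sigma_{TI}=C=\Id$. Then $W=A_2$ and $M=\Id$, and ${\cal F}(K,L)$ consists of the pairs of $2\times2$ matrices with:
\be
W=A^{-1},\qquad W+W^\top-AA^\top=K,\qquad A+A^\top-WW^\top=L .
\label{eq:F}
\ee
Theorem 10 of \cite{bsl} states that this set is discrete. Its proof is a long case analysis of analytic curves in the set, expanded up to third order. Here we solve for $A$ instead. The first step uses the classical fact that a matrix polynomial restricts the eigenvalues of its linear factors \cite{dennis}.

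\head{Theorem 3:} For any $K$ and $L$, Equation \ref{eq:F} has at most six solutions. Consequently, in this network $A_1$ and $A_2$ converge from any initial weights.

\head{Proof:} Expanding in powers of $z$ and using $AW=\Id$, every solution satisfies:
\be
(z\Id-A)(z\Id+WW^\top)(z\Id-A^\top)=z^3\Id-z^2L-zK+\Id .
\label{eq:factor}
\ee
Take determinants. The square of the characteristic polynomial of $A$ divides a fixed monic polynomial of degree six. Write the latter as $p^2q$ with $q$ square-free. Then the characteristic polynomial divides $p$, which has degree at most three. This leaves at most three choices for the pair $\tau=\Tr A$, $\delta=\det A\neq0$.

Fix $\tau$ and $\delta$. We show that at most two matrices $A$ remain. Let $Z=\Id+\delta A$, so that $\Tr Z=2+\tau\delta$ and $\det Z=1+\tau\delta+\delta^3$ are known. By the Cayley--Hamilton theorem, $W=(\tau\Id-A)/\delta$. With $S=A+A^\top$, Equation \ref{eq:F} becomes:
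\[
\delta K=2\tau\Id-S-\delta AA^\top,\qquad
\delta^2L=(\delta^2+\tau)S-\tau^2\Id-AA^\top .
\]
It follows that:
\be
(\det Z)\,S=\delta^3L-\delta K+\tau(2+\tau\delta)\Id,\qquad
ZZ^\top=(1+2\tau\delta)\Id-\delta^2K .
\label{eq:Z}
\ee

If $\det Z\neq0$, the first identity determines $S$. Then $A=S/2+\bigl(\begin{smallmatrix}0&-s\\ s&0\end{smallmatrix}\bigr)$, and $\delta=\det(S/2)+s^2$ determines $s$ up to sign.

If $\det Z=0$, the second identity determines $ZZ^\top$, which has rank at most one. Fix a vector $u$ with $ZZ^\top=uu^\top$. If $u=0$, then $Z=0$. Otherwise $Z=uv^\top$, where $\|v\|=1$ and $u^\top v=\Tr Z$. A line meets a circle in at most two points, so there are at most two choices of $v$, and hence of $A$.

Thus there are at most six solutions, and convergence follows from Theorem 2. \hfill$\square$

\head{Wider Layers:} It is suggested in \cite{bsl} that the set may be discrete in larger networks too. This cannot hold for all $K$ and $L$. Any orthogonal skew-symmetric matrix $A$ solves Equation \ref{eq:F} with $W=-A$ and $K=L=-\Id$. In ${\cal A}[4,4,4]$, left multiplication by the unit imaginary quaternions gives a two-dimensional sphere of such matrices. This example limits the reach of Theorem 2, but it does not provide a non-convergent trajectory.

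\section{Conclusion}

In a linear network with one hidden layer, RBP need not decrease the training error at all times, but the flow never increases the distance from $(A_1,CA_2)$ to $(CP_*,\Id)$. Long-term existence, boundedness, and partial convergence all follow from the rate at which this distance falls. For ${\cal A}[2,2,2]$ with identity data and feedback, a factorization then reduces convergence of the weights to elementary algebra. Whether $A_1$ and $CA_2$ always converge in wider networks is not settled here. The last example shows that a proof would need more than the discreteness criterion.

\end{document}
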